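# Sequential convexification with few facets: The trade-off between stages and cuts for Jeroslow's program

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of a 0–1 program in $n$ variables can be generated in $n$ stages, each imposing one disjunction, if all facets of the partial convex hulls are kept. We determine the cost of keeping only some of them for Jeroslow's infeasible program $x_1+\dots+x_n=n/2$, $n$ odd. If each stage may add at most $2^D$ cuts, where $\log^3 n\le D\le n$, then the least number of stages that proves infeasibility is $n^{\Theta(\log n/\log D)}$. Thus every procedure with polynomially many stages needs $2^{n^{\Omega(1)}}$ cuts, although $n^{O(\log n)}$ suffice when the disjunctions can be reused freely. For $\log n\le D\le n^{1/300}$, the lower bound also holds for whole rounds of semidefinite Lovász–Schrijver cuts, of disjunctive cuts on up to $\sqrt n/4$ variables each, and of sum-of-squares cuts of level up to $\sqrt n/4$. The coefficients of the cuts are unrestricted. The main tool is a theorem which finds a large flat piece in any short sequence of cuts on any polytope.

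*Keywords:* Sequential convexification; Lift-and-project; Facial disjunctive programs; Size–rank trade-offs

## 1. Introduction: Convexification with few facets

Let $K\subseteq[0,1]^n$ be a polytope. An *elementary cut* for $K$ on the variable $x_j$, also called a lift-and-project cut [2], is an inequality valid for the partial convex hull
$$\operatorname{conv}\{x\in K\mid x_j=0\ \vee\ x_j=1\}.$$
Balas [1, Corollary 5.3.1] proved that taking this hull once for each variable yields the convex hull of the 0–1 points of $K$. The obstacle to using this as an algorithm is the number of facets of the partial hulls. He therefore proposed generating only a few well-chosen facets at each step. Earlier disjunctions may then be violated again, and his paper ends by asking how long the chosen facets remain effective.

We study the resulting trade-off between the number of cuts per step and the number of steps. By a *stage* we mean the addition of a set of elementary cuts, all on the same variable. Different stages may use the same variable. Our test case is Jeroslow's program [17], with relaxation
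$$J_n=\{x\in[0,1]^n\mid x_1+\dots+x_n=n/2\},\qquad n\text{ odd}.$$
Let $s(n,D)$ be the least number of stages, with at most $2^D$ cuts each, that reduce $J_n$ to the empty set. We prove that
$$s(n,D)=n^{\Theta(\log n/\log D)}\qquad\text{for }\log^3n\le D\le n. \tag{1}$$
Hence no order of the variables and no choice of facets makes the $n$-stage procedure efficient on $J_n$. Repeating it polynomially many times does not help either. For fixed $C\ge1$, the number of cuts per stage needed to finish in $n^C$ stages is $2^{n^{\Theta(1/C)}}$.

Earlier work mostly bounds either the number of rounds or the number of cuts. With unlimited cuts per round, linear lower bounds are known for the Lovász–Schrijver operators [6, 18] and for sums of squares [15]. Balas's theorem prevents such bounds from exceeding $n$. Exponential bounds on the number of cuts are known for tree-like Lovász–Schrijver proofs [16, 20], including proofs for $J_n$. For other programs, they are known for unrestricted sequences of elementary cuts [8] and, recently, of semidefinite cuts [23]. Basu et al. [4] compare elementary cuts with branch and bound.

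Closest to (1) are the *supercritical* trade-offs of proof complexity, in which limiting one resource forces another above its usual worst case. Razborov [22] proved one for sparse cuts. Fleming, Pitassi and Robere [12], de Rezende et al. [9] and Göös et al. [13] proved size–depth trade-offs for resolution and cutting planes. Where their bounds allow semantic inferences, they also cover elementary cuts. These results use formulas specially built by composition and compression. By contrast, (1) concerns a single classical equation and gives the exponent, up to a constant factor, throughout the stated range. Our lower bound also covers semidefinite and sum-of-squares cuts, since its reduction step makes no assumption about where the cuts come from.

In Section 2 we show that a short sequence of cuts always has a piece that is flat outside a subspace of small dimension. In Section 3 we use this piece to find a slightly smaller copy of the program which is removed within a very small fraction of the rounds. Section 4 iterates this reduction to obtain the lower bound. Section 5 gives a procedure that attains it.

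We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, $e$ for the all-ones vector and $e_S$ for the incidence vector of a set $S$. A *cutting sequence* with $R$ rounds for a polytope $B$ is a chain
$$B=K_0\supseteq K_1\supseteq\dots\supseteq K_R=\emptyset,$$
where $K_t$ arises from $K_{t-1}$ by adding finitely many linear inequalities, the cuts of round $t$. Its *size* is the total number of cuts. This definition does not require the cuts to be valid in any sense.

## 2. Flat pieces of a sequence of cuts

A sequence of $M$ cuts divides the region it removes into $M$ convex caps. If that region has Gaussian measure at least $1/2$, then some cap has measure at least $1/(2M)$. Such a cap is wide in all but $O(\log M)$ directions.

We need this observation for a Gaussian so spread out that almost all of its mass lies outside $B$. The cap could then miss $B$ entirely. To prevent this, we replace each cut by an optimally chosen stronger one. The optimality conditions will return a point of $B$.

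We use two standard facts.

* Among densities with a given covariance matrix, the Gaussian has the largest entropy.
* Let a Gaussian vector be conditioned on a convex set $A$ of positive measure. Then an affine function that is nonnegative on $A$ has standard deviation at most its mean.

For the second fact, a nonconstant such function has a log-concave density on $[0,\infty)$ by Prékopa's theorem [21]. Such a distribution has increasing failure rate, and hence coefficient of variation at most 1 [3].

The entropy estimate below is a standard consequence of the first fact. The optimization over stronger cuts is related to the duality for projections in convex order [14], although we use no result from that theory.

**Theorem 2.1.** *Let $B$ be a polytope of positive dimension, $p$ a point in its relative interior, and $E$ the linear space parallel to $\operatorname{aff}B$. Let $\ell_1,\dots,\ell_M$ be affine functions with $\ell_M\equiv1$. Let $r_1,\dots,r_M\ge0$, $\sigma>0$ and $L\ge\ln(2M)$.*

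*Then there are an index $I$, a point $y^*\in B$, a subspace $U\subseteq E$ with $\dim U\le4L$, and affine functions $\lambda_1,\dots,\lambda_I$ with gradients $c_i\in E$, such that $\lambda_i\ge\ell_i$ on $B$ and the following hold.*

(i) $\|y^*-p\|\le\sigma\sqrt{2L}+r_I$.

(ii) *We have $\lambda_I=\ell_I$ on the smallest face of $B$ containing $y^*$. The number $\kappa=\lambda_I(y^*)$ satisfies $\kappa>0$ and $\kappa\ge\sigma e^{-L}\|c_I\|$.*

(iii) *For all $i<I$,*
$$\lambda_i(y^*)\le-(r_i-r_I)\|c_i\|-\frac\sigma2\operatorname{dist}(c_i,U).$$

**Proof.** Translate so that $p=0$ and $B\subseteq E$. Let $G$ be a centered Gaussian vector in $E$ with covariance $\sigma^2$ times the identity. For $c\in E$ put
$$h_i(c)=\max_{z\in B}\,(\ell_i(z)-cz),\qquad H_i(c)=h_i(c)+r_i\|c\|.$$
Both functions are convex and Lipschitz. The function $y\mapsto cy+h_i(c)$ majorizes $\ell_i$ on $B$.

*Construction of the caps.* Let $\Omega_0=E$. Suppose that $\Omega_{i-1}$ is convex and $\Pr(G\in\Omega_{i-1})>1/2$. Choose $c_i$ to minimize
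$$\Psi_i(c)=\mathbb E\big[\mathbf 1_{\{G\in\Omega_{i-1}\}}\max\{0,\ cG+H_i(c)\}\big].$$
A minimizer exists. Indeed, $H_i(c)\to\infty$ as $\|c\|\to\infty$, because $0$ is interior to $B$ in $E$. Also, the event $\{G\in\Omega_{i-1},\ cG\ge0\}$ has probability at least $\Pr(G\in\Omega_{i-1})-1/2>0$. So the continuous function $\Psi_i$ tends to infinity with $\|c\|$.

Define
$$\lambda_i(y)=c_iy+h_i(c_i),\qquad A_i=\{g\in\Omega_{i-1}\mid \lambda_i(g)+r_i\|c_i\|>0\},\qquad \Omega_i=\Omega_{i-1}\setminus A_i.$$
The sets $A_i$ and $\Omega_i$ are convex. Stop as soon as $\Pr(G\in\Omega_i)\le1/2$. This happens at the latest for $i=M$, since $\lambda_M(0)\ge1$.

Consequently some cap $A=A_I$ has probability $\alpha\ge1/(2M)\ge e^{-L}$. Let $w=\mathbb E[G\mid G\in A]$.

*The point $y^*$.* As $A\neq\emptyset$, the affine function $g\mapsto c_Ig+H_I(c_I)$ is not identically zero. It therefore vanishes with probability zero. By dominated convergence, the directional derivative of $\Psi_I$ at $c_I$ in a direction $v$ is
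$$\alpha\,\big(vw+H_I'(c_I;v)\big).$$
This is nonnegative for all $v$, so $-w$ is a subgradient of $H_I$ at $c_I$.

The subgradients of $h_I$ at $c_I$ are the vectors $-z$, where $z$ attains the maximum defining $h_I(c_I)$. Hence there are such a maximizer $y^*\in B$ and a vector $u\in E$ with
$$y^*=w+r_Iu,\qquad \|u\|\le1,\qquad c_Iu=\|c_I\|. \tag{2}$$

The affine function $\lambda_I-\ell_I$ is nonnegative on $B$ and vanishes at $y^*$. It therefore vanishes on the smallest face containing $y^*$. By (2),
$$\kappa=\lambda_I(w)+r_I\|c_I\|=\mathbb E\big[\lambda_I(G)+r_I\|c_I\|\ \big|\ G\in A\big]>0.$$
If $c_I\ne0$, the positive random variable in this expectation has conditional density at most $1/(\sqrt{2\pi}\,\alpha\sigma\|c_I\|)$. A positive random variable with density at most $\theta$ has mean at least $1/(2\theta)$. Thus $\kappa\ge\alpha\sigma\|c_I\|$, which proves (ii).

*The subspace $U$.* Let $\sigma^2\nu_k$ be the eigenvalues of the covariance matrix of $G$ conditioned on $A$. The relative entropy of this conditional law with respect to the law of $G$ is $\ln(1/\alpha)\le L$. The first standard fact gives
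$$\frac{\|w\|^2}{2\sigma^2}+\frac12\sum_k(\nu_k-1-\ln\nu_k)\le L.$$
All terms are nonnegative. So $\|w\|\le\sigma\sqrt{2L}$, and (i) follows from (2).

Let $U$ be spanned by the eigenvectors with $\nu_k<1/4$. For these eigenvalues $\nu_k-1-\ln\nu_k>1/2$, so $\dim U\le4L$.

For $i<I$, the function $-\lambda_i-r_i\|c_i\|$ is nonnegative on $A\subseteq\Omega_i$. Its conditional standard deviation is at least $(\sigma/2)\operatorname{dist}(c_i,U)$. The second standard fact gives
$$-\lambda_i(w)-r_i\|c_i\|\ge\frac\sigma2\operatorname{dist}(c_i,U).$$
By (2), $\lambda_i(y^*)\le\lambda_i(w)+r_I\|c_i\|$. This proves (iii). □

## 3. Reduction to a smaller program of the same kind

In this section and the next we use the coordinates $y=2x-e$. For real $\gamma$ with $|\gamma|\le n/4$, let
$$P(n,\gamma)=\{y\in[-1,1]^n\mid ey=\gamma\}.$$
Its *center* is $(\gamma/n)e$. The polytope $J_n$ corresponds to $P(n,0)$.

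Let $S_1,\dots,S_m$ be disjoint nonempty sets of coordinates, all of the same cardinality. Let $Y$ be a vector equal to $0$ on these sets and to $\pm1$ elsewhere. Put
$$\varphi(z)=Y+\sum_{l=1}^m z_le_{S_l}. \tag{3}$$
If $|\gamma'|\le m/4$, we call $Z=\varphi(P(m,\gamma'))$ a *copy of order $m$*. Its center is the image of the center of $P(m,\gamma')$. Thus a copy arises by fixing some variables at integer values and identifying the others in groups. The image under $\varphi$ of a copy contained in $P(m,\gamma')$ is again a copy.

The next theorem is the main step. It divides the number of variables by a power of the logarithm of the size. At the same time it divides the number of rounds by nearly $\sqrt n$.

**Theorem 3.1.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $L^{20}\le n\le e^L$ and $|\gamma|\le n/4$. Let $K_0,\dots,K_R$ be a cutting sequence for $P(n,\gamma)$ of size at most $e^L/4$.*

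*Then there are a copy $Z$ of order $m=\lfloor n/L^5\rfloor$ and indices $0\le s<t\le R$ such that*
$$Z\subseteq K_s,\qquad Z\cap K_t=\emptyset,\qquad t-s\le\left\lceil \frac{20L^4R}{\sqrt n}\right\rceil.$$

**Proof.** All numerical estimates below hold once $L_0$ is large enough.

*Step 1: The flat piece.* List the cuts as $\ell_i\le0$ in order of their rounds $t_i$. Append the cut $1\le0$ to round $R$. The resulting number $M$ of cuts satisfies $2M\le e^L$. Apply Theorem 2.1 to $B=P(n,\gamma)$ and its center $p$, with
$$\sigma=\frac1{20}\sqrt{\frac nL}\ge1,\qquad r_i=\frac{\sqrt n}{20}\cdot\frac{R-t_i}{R}.$$
We regard each $\lambda_i$ as an affine function on $\mathbb R^n$ with gradient $c_i$. By (i),
$$\|y^*-p\|\le(\sqrt2+1)\sqrt n/20\le\sqrt n/8.$$
Enlarge $U$ to contain $c_I$. Then (iii) still holds and $\dim U\le5L$. Let $\Pi$ be the orthogonal projection onto $U$.

*Step 2: Creating zeros.* A coordinate with $|y_j^*|>1/2$ differs from $p_j$ by more than $1/4$. Hence there are at most $n/4$ such coordinates. Pair the remaining coordinates as far as possible, nonnegative with nonnegative and negative with negative. This gives at least $3n/8-1\ge n/4$ pairs.

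Independently for each pair $(j,k)$, replace $(y_j^*,y_k^*)$ by $(y_j^*+y_k^*,0)$ with probability $y_j^*/(y_j^*+y_k^*)$, and by $(0,y_j^*+y_k^*)$ otherwise. Leave a pair $(0,0)$ unchanged. The resulting random vector $X$ lies in $P(n,\gamma)$, has at least $n/4$ zero coordinates, and has mean $y^*$.

*Step 3: Choosing the groups.* Fix $X$ and let $b=\lceil20L^2\rceil$. For every set $T$ of coordinates, $\|\Pi e_T\|\le\sqrt n$. Partition $U$ into cubes of side $e^{-3L}/\sqrt{5L}$. Each has diameter at most $e^{-3L}$. At most $(e^{4L})^{5L}\le e^b$ of them meet the ball of radius $\sqrt n$.

So one cube contains $\Pi e_T$ for at least $(n/(4eb))^b$ of the $b$-element sets $T$ of zero coordinates of $X$. This number exceeds $b!\,m^b$, since $4eb^2<L^5$.

The Erdős–Rado theorem [10] states that any family of more than $b!(m-1)^b$ sets of size $b$ has $m$ members whose pairwise intersections all coincide. Take such members and delete their common intersection. We obtain disjoint sets $S_1,\dots,S_m$ of a common size $b'$, where $1\le b'\le b$, such that
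$$\|\Pi(e_{S_l}-e_{S_1})\|\le e^{-3L},\qquad l=1,\dots,m. \tag{4}$$
Make one such choice for each value of $X$, and let $S=\bigcup_lS_l$.

*Step 4: Fixing the other variables.* Given $X$, set $Y_j=0$ for $j\in S$. For $j\notin S$, choose $Y_j\in\{-1,1\}$ independently with mean $X_j$. Put
$$q=Y+\frac{\gamma-eY}{|S|}\,e_S.$$
Since $\mathbb E[Y\mid X]=X$ and $eX=\gamma$, we have $\mathbb E[q\mid X]=X$. Hence $\mathbb Eq=y^*$.

Apply Hoeffding's lemma first to this rounding, conditionally on $X$, and then to the pairs of Step 2. For every vector $c$ this gives
$$\mathbb E\exp\big(c(Y-y^*)\big)\le\exp(\|c\|^2/2)\exp(\|c\|^2/4)\le\exp(\|c\|^2).$$
Thus $\Pr\big(c(Y-y^*)>L\|c\|\big)\le e^{-L^2/4}$. Call an outcome *good* if
$$c_i(Y-y^*)\le L\|c_i\|\ \text{ for all } i<I,\qquad |eY-\gamma|\le L\sqrt n. \tag{5}$$
The other outcomes have total probability at most $(M+2)e^{-L^2/4}\le e^{-4L}$.

For every outcome, $\|q-y^*\|\le2\sqrt n+2n\le4e^L$. By (ii), $\|c_I\|\le\kappa e^L$. Therefore $\lambda_I(q)\le\kappa e^{3L}$ always.

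If every good outcome had $\lambda_I(q)\le\kappa/2$, we would obtain
$$\kappa=\mathbb E\lambda_I(q)\le\kappa/2+\kappa e^{-L}<\kappa.$$
So we can fix a good outcome with
$$\lambda_I(q)>\kappa/2. \tag{6}$$

*Step 5: The copy.* Define $\varphi$ by (3) and put $\gamma'=(\gamma-eY)/b'$. By (5), $|\gamma'|\le L\sqrt n\le m/4$. So $Z=\varphi(P(m,\gamma'))$ is a copy contained in $P(n,\gamma)$, with center $q$. Moreover,
$$\|q-Y\|=\frac{|\gamma-eY|}{\sqrt{mb'}}\le L\sqrt{n/m}\le2L^{7/2}. \tag{7}$$

Every point of $Z$ has the form $q+v$, where
$$v=\sum_l(z_l-\gamma'/m)\,e_{S_l},\qquad z\in P(m,\gamma').$$
The coefficients $z_l-\gamma'/m$ sum to zero. Each is at most 2 in absolute value, and their squares sum to at most $m$. Using (4), we get
$$\|v\|\le\sqrt{mb}\le\sigma/2,\qquad \|\Pi v\|\le2me^{-3L}\le2e^{-2L}. \tag{8}$$

We first show that cut $I$ removes all of $Z$. Since $c_I\in U$, (8) gives $|c_Iv|\le2\kappa e^{-L}\le\kappa/2$. By (6), $\lambda_I>0$ on $Z$.

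Coordinates with $|y_j^*|=1$ were never changed. So $Z$ lies in the smallest face of $P(n,\gamma)$ containing $y^*$. By (ii), $\ell_I=\lambda_I>0$ on $Z$. Hence $Z\cap K_t=\emptyset$ for $t=t_I$.

Now let $i<I$. By (5), (7) and (8),
$$\lambda_i(q+v)\le\lambda_i(y^*)+\big(L+2L^{7/2}+1\big)\|c_i\|+\frac\sigma2\operatorname{dist}(c_i,U).$$
Together with (iii), this yields
$$\ell_i(q+v)\le\lambda_i(q+v)\le\big(L^4-(r_i-r_I)\big)\|c_i\|.$$
Let $W=\lceil20L^4R/\sqrt n\rceil$. If $t_i\le t-W$, then $i<I$ and $r_i-r_I\ge L^4$, so cut $i$ holds throughout $Z$. Therefore $Z\subseteq K_s$ for $s=\max\{0,t-W\}$. □

## 4. The lower bound on the number of rounds

So far the cuts have been arbitrary. We now need one property of the method that generates them: it must be unable to remove a large copy in a single round.

Let $K\subseteq[-1,1]^n$ be a polytope. Call an inequality *admissible* for $K$ if it holds at the center of every copy of order at least $\sqrt n$ contained in $K$.

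We recall two families of cuts. The Lovász–Schrijver set $N_+(K)$ [18] consists of the points $y$ for which there is a positive semidefinite matrix with unit diagonal and columns $V_0,\dots,V_n$ such that
$$V_0=(1,y),\qquad V_0\pm V_j\in\operatorname{cone}(\{1\}\times K),\quad j=1,\dots,n.$$
An inequality $\ell\le0$ is a *sum-of-squares cut of level $d$* if $-\ell=s_0+\sum_is_ig_i$ on $\{-1,1\}^n$. Here each $g_i$ is affine and nonnegative on $K$, and each $s_i$ is a sum of squares of polynomials of degree at most $d$.

The following lemma restates known rank arguments for the knapsack equation; see [6, 15].

**Lemma 4.1.** *For large $n$, the following inequalities are admissible for $K$:*

(a) *those valid for $\{y\in K\mid y_j\in\{-1,1\}\text{ for all }j\in T\}$, where $|T|\le\sqrt n/4$, and in particular all elementary cuts;*

(b) *those valid for $N_+(K)$;*

(c) *sum-of-squares cuts of level at most $\sqrt n/4$.*

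**Proof.** Let $\varphi(P(m,\gamma'))\subseteq K$ be a copy with $m\ge\sqrt n$, and put $\mu=\gamma'/m$.

(a) At most $m/4$ of the groups $S_l$ meet $T$. Give their variables $z_l$ random values $\pm1$ with mean $\mu$. Give all other variables the common value that makes $ez=\gamma'$. This value is at most $(m/4+m/4)/(3m/4)<1$ in absolute value. The random point $\varphi(z)$ lies in the set in (a), and its mean is the center of the copy.

(b) Let $V$ be the symmetric matrix indexed by $0,\dots,m$ with unit diagonal, $V_{0l}=\mu$, and $V_{ll'}=(m\mu^2-1)/(m-1)$ for distinct $l,l'\ge1$. The Schur complement of $V_{00}$ is a positive multiple of the projection onto $e^\perp$. So $V$ is positive semidefinite.

For $\varepsilon=\pm1$ we have $V_0+\varepsilon V_l=(1+\varepsilon\mu)(1,z)$, where $z_l=\varepsilon$ and the other coordinates of $z$ equal $(\gamma'-\varepsilon)/(m-1)$. This $z$ lies in $P(m,\gamma')$.

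Let $\Phi$ be the matrix of the map $(1,z)\mapsto(1,\varphi(z))$. Each row of $\Phi$ is a signed unit vector. Hence $\Phi V\Phi^{\mathsf T}$ certifies that the center lies in $N_+(K)$.

(c) We use the following theorem of Grigoriev [15]. If $k\le m/2$ and $k-1<\beta<m-k+1$, then there is a symmetric linear functional on the polynomials of degree at most $2k$ on $\{0,1\}^m$ which maps $1$ to $1$, is nonnegative on squares of polynomials of degree at most $k$, and vanishes on $(ex-\beta)f$ whenever $\deg f<2k$.

Apply this with $k=d+1$ and $\beta=(m+\gamma')/2\in[3m/8,5m/8]$, and pass to the coordinates $z$. The functional maps each $z_l$ to $\mu$.

By Farkas' lemma, $g_i\circ\varphi$ is a nonnegative combination of $1$ and the functions $1\pm z_l$, plus a multiple of $ez-\gamma'$. On $\{-1,1\}^m$ we have $1\pm z_l=(1\pm z_l)^2/2$. So the functional is nonnegative on $-\ell\circ\varphi$. This says that $\ell\le0$ at the center. □

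**Theorem 4.1.** *Let $n$ be sufficiently large, $\log n\le D\le n^{1/300}$ and $|\gamma|\le n/4$. Let $K_0$ be a polytope with $P(n,\gamma)\subseteq K_0\subseteq[-1,1]^n$. For $t=1,\dots,R$, let $K_t$ arise from $K_{t-1}$ by adding at most $2^D$ inequalities admissible for $K_{t-1}$. If $K_R\cap P(n,\gamma)=\emptyset$, then*
$$R>n^{\log n/(300\log D)}.$$

**Proof.** We may assume $R\le n^{\log n}$. Put $L=D^3$, so that $\ln n\le L\le n^{1/100}$. The sets $K_t\cap P(n,\gamma)$ form a cutting sequence of size at most
$$R\,2^D\le2^{2D^2}\le e^L/4.$$

Apply Theorem 3.1, and pull back the cuts of rounds $s+1,\dots,t$ by $\varphi$. They form a cutting sequence for $P(m,\gamma')$, and its size is no larger. We can therefore repeat the reduction with the same $L$, as long as the number of variables is at least $\sqrt n\ge L^{50}$.

Each repetition divides the number of variables by at most $L^6$. So we can make
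$$k=\left\lfloor\frac{\log n}{12\log L}\right\rfloor\ge\frac{\log n}{14\log L}$$
repetitions and still have at least $\sqrt n$ variables.

Put $g=\lfloor n^{1/5}\rfloor$. Whenever $n'\ge\sqrt n$, we have
$$20L^4/\sqrt{n'}\le20n^{-0.21}\le1/g.$$
Thus each repetition replaces a number $R'$ of rounds by at most $\lceil R'/g\rceil$. After $k$ repetitions, at most $\lceil R/g^k\rceil$ rounds remain.

Suppose that $R\le g^k$. Composing the maps $\varphi$ gives a copy of order at least $\sqrt n$ which lies in some $K_{t-1}$ and misses $K_t$. But its center satisfies all cuts of round $t$, by admissibility. This contradiction shows that
$$R>g^k\ge n^{k/6}\ge n^{\log n/(252\log D)}.\qquad\square$$

The theorem also bounds progress in optimization.

**Corollary 4.1.1.** *Let $n$ be odd and sufficiently large, and let $\log n\le D\le n^{1/300}$. Start from the linear relaxation of*
$$\max\{ex\mid 2ex\le n,\ x\in\{0,1\}^n\}.$$
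*After at most $n^{\log n/(300\log D)}$ rounds, each adding at most $2^D$ cuts of the kinds in Lemma 4.1, the linear programming value is still $n/2$.*

**Proof.** The optimal face of the relaxation is $J_n$. By Theorem 4.1, a point of it survives. □

## 5. A procedure that attains the bound

We return to the coordinates $x$. If the sum of a set of variables is far from an integer and we split the set into $k$ parts, then some part also has a sum fairly far from an integer. After $\lceil\log_kn\rceil$ splittings we reach a fractional variable. We will turn each splitting into polynomially many rounds of the procedure for the parts.

For $k=2$, a search of this kind underlies the refutations of Tseitin formulas in [5, 7], which use general integer disjunctions. The idea of approximating stronger disjunctions by repeated variable disjunctions appears in [19].

Call a set $F\subseteq J_n$ *$(R,N)$-removable* if it has the following property. Let $K\subseteq J_n$ be a polytope and $f$ an affine function such that
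$$f\ge-1\text{ on }K,\qquad \{x\in K\mid f(x)<0\}\subseteq F. \tag{9}$$
Then at most $R$ rounds, with at most $N$ elementary cuts each, reduce $K$ to a polytope on which $f\ge-1/2$. The cuts of one round may be on different variables.

The empty set is $(0,0)$-removable. A subset of $\{x\mid0<x_j<1\}$ is $(1,1)$-removable, since $f\ge0$ is then an elementary cut. Subsets of an $(R,N)$-removable set are $(R,N)$-removable.

An elementary cut for $K$ is also one for every polytope contained in $K$. Hence several derivations that start from $K$ can be run in parallel.

**Lemma 5.1.** *Let $A\ge2$ be an integer and $u:J_n\to[0,A]^k$ an affine map. Suppose that for every $b\in\{0,\dots,A\}^k$ the set*
$$F_b=\{x\in F\mid\|u(x)-b\|<\sqrt k\}$$
*is $(R,N)$-removable. Then $F$ is $(3A^2R,\ (A+1)^kN)$-removable.*

**Proof.** Let $K$ and $f$ satisfy (9). Define
$$Q(x)=\frac1{kA^2}\sum_{i=1}^ku_i(x)\big(u_i(x)-A\big).$$
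Then $-1/4\le Q\le0$ on $J_n$. We maintain the bound $f\ge Q+\tau$ on the current polytope, starting with $\tau=-1$.

Suppose the bound holds for some $\tau\le-1/4$. For each $b$ put
$$f_b=A^2(f-Q-\tau)+\|u-b\|^2/k-1.$$
The quadratic terms cancel, so $f_b$ is affine. On the current polytope, $f_b\ge-1$. At a point of it with $f_b<0$, we have
$$\|u-b\|<\sqrt k\qquad\text{and}\qquad f<Q+\tau+A^{-2}\le0.$$
Such a point lies in $F_b$.

In $R$ rounds we can therefore derive $f_b\ge-1/2$ for all $b$ in parallel. This takes at most $(A+1)^kN$ cuts per round.

Every point has some $b$ with $\|u-b\|^2\le k/4$. For this $b$, the inequality $f_b\ge-1/2$ gives $f\ge Q+\tau+1/(4A^2)$. Thus $\tau$ has increased by $1/(4A^2)$.

After $3A^2$ repetitions, $\tau=-1/4$ and $f\ge-1/2$. □

**Theorem 5.1.** *For odd $n$ and every integer $k$ with $2\le k\le n$, the polytope $J_n$ can be reduced to the empty set in $n^{O(\log n/\log k)}$ stages with at most $2^{O(k\log^2n/\log k)}$ cuts each.*

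**Proof.** Put
$$H=\lceil\log_kn\rceil,\qquad A=4n^8,\qquad \delta_h=\tfrac14(4k)^{h-H}\quad(0\le h\le H).$$
Since $(4k)^H\le k^{3H}\le n^6$, we have $n\sqrt k/A\le\delta_0$. For a set $S$ of coordinates, let
$$F(S,h)=\{x\in J_n\mid\operatorname{dist}(e_Sx,\mathbb Z)>\delta_h\}.$$
We show by induction that $F(S,h)$ is $\big((3A^2)^h,(A+1)^{kh}\big)$-removable whenever $|S|\le k^h$.

For $h=0$, the set is empty or lies in a strip $0<x_j<1$.

For $h\ge1$, partition $S$ into possibly empty sets $S_1,\dots,S_k$ of size at most $k^{h-1}$. We apply Lemma 5.1 to $F=F(S,h)$, with $u_i(x)=(A/n)e_{S_i}x$. Write $\delta=\delta_{h-1}$. On $F_b$ we have
$$|e_{S_i}x-nb_i/A|<\delta,\qquad i=1,\dots,k.$$
If some number $nb_i/A$ is at distance at least $2\delta$ from $\mathbb Z$, then $F_b\subseteq F(S_i,h-1)$. Otherwise every $x\in F_b$ satisfies
$$\operatorname{dist}(e_Sx,\mathbb Z)<3k\delta<\delta_h,$$
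so $F_b$ is empty. The lemma now completes the induction.

As $n$ is odd, $F(\{1,\dots,n\},H)=J_n$. Apply removability with $K=J_n$ and $f\equiv-1$. The resulting polytope satisfies $f\ge-1/2$, so it is empty. Finally, split each round into at most $n$ stages, one for each variable. □

**Remark 5.1.** The cuts can be taken from the facets and equations of the partial convex hulls, as in [1, Section 5]. By linear programming duality, an inequality valid for a nonempty polytope in $\mathbb R^n$ follows from at most $n$ inequalities of any given description. This replacement multiplies the number of cuts by at most $n$. Later cuts remain elementary, because the polytopes only become smaller.

We can now prove (1).

**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large odd $n$ and all $D$ with $\log^3n\le D\le n$,*
$$n^{c_1\log n/\log D}\le s(n,D)\le n^{c_2\log n/\log D}.$$

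**Proof.** For the upper bound, use Theorem 5.1 with $k=\lfloor D^{1/4}\rfloor$. Since $\log^2n\le D^{2/3}$, each stage has at most $2^{O(D^{11/12})}\le2^D$ cuts.

For $D\le n^{1/300}$, the lower bound is Theorem 4.1 together with Lemma 4.1(a).

For larger $D$ we have $\log n/\log D\le300$, so it suffices to show that at least $n/2$ stages are needed. Fewer stages use a set $T$ of at most $(n-1)/2$ variables. Some point of $J_n$ vanishes on $T$, and this point survives every one of those stages. □

**Corollary 5.2.1.** *Fix $C\ge1$ and let $n$ be odd and sufficiently large. Every procedure that reduces $J_n$ to the empty set in at most $n^C$ stages adds more than $2^{n^{1/(300C)}}$ cuts in some stage. Conversely, $2^{n^{c_3/C}}$ cuts per stage suffice, where $c_3$ is an absolute constant.*

**Proof.** For the first claim, apply Theorem 4.1 with $D=n^{1/(300C)}$.

If $C\ge c_2$, the second claim follows from Theorem 5.2 with $D=n^{c_2/C}$.

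If $C<c_2$, use the full $n$-stage procedure. By [1, Theorem 5.2], the vertices of each partial hull are vertices of $J_n$, so there are at most $n2^n$ of them. Each partial hull is therefore described by $2^{O(n^2)}$ inequalities. We may take $c_3=3c_2$. □

With no limit on the number of stages, the case $k=2$ of Theorem 5.1 uses only $n^{O(\log n)}$ cuts in total. The exponential number in Corollary 5.2.1 is thus caused by the limit on how often a disjunction is reused.

These results do not cover Gomory–Chvátal cuts or general split cuts, since a single such cut removes $J_n$. Theorem 2.1, however, holds for every polytope and for arbitrary cuts. A counterpart of Theorem 3.1 for Tseitin polytopes would bear on the conjecture of [11] that their short cutting plane refutations must be very deep. We have not proved such a counterpart.
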